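\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cadm}{\mathrm{cADM}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal transport for linear systems without convexity]{Static and dynamic optimal transport for linear control systems: equivalence without convexity or controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

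\begin{document}

\begin{abstract}
We prove that the Kantorovich and Benamou--Brenier problems attached to a linear control system have the same value for Lagrangians and control sets that need not be convex. The coefficients are only measurable in time, the system need not be controllable, and the marginals are arbitrary. For lower semicontinuous, superlinear Lagrangians that do not depend on the state, an optimal deterministic feedback exists whenever the value is finite. The proof rests on a bang-bang principle for the continuity equation which preserves both marginals exactly. We also construct a smooth control-affine system on $\R^3$ for which the equivalence fails with a double-well Lagrangian.
\end{abstract}

\maketitle

\section{Introduction}

The formula of Benamou and Brenier \cite{BB00} identifies the quadratic transport cost between two probability measures with the least kinetic energy of a flow joining them:
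$$
\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\dd\pi
=\inf\left\{\int_0^1\!\!\int|v_t|^2\dd\rho_t\dd t:\ \partial_t\rho+\operatorname{div}(\rho v)=0,\ \rho_0=\mu,\ \rho_1=\nu\right\}.
$$
Here $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. Einav, Jiang and M\'esz\'aros \cite[Theorem 1.2]{EJM25} proved the corresponding identity, with existence of minimisers, for the system $\gamma'=M(t)\gamma+N(t)\alpha$ and the running cost $|\alpha|^p$, $p>1$. They assume continuous coefficients, a Kalman-type rank condition and marginals with finite $p$-th moments.

In a static problem every particle has its own control. In a dynamic problem all particles at the same place and time must share one. The usual way to pass from the first to the second is to average the controls and apply Jensen's inequality. This is unavailable if the control set is finite, if the cost is the time during which the control is switched on, or if the cost has several wells. We show that for linear systems the formula nevertheless holds in such cases, while for nonlinear systems it can fail.

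\subsection*{The setting and the main results}

Let $T>0$ and let $U$ be a non-empty Polish space. Let $f:[0,T]\times\R^d\times U\to\R^d$ and $L:[0,T]\times\R^d\times U\to[0,+\infty]$ be Borel. A \emph{process} is a pair $(\gamma,\alpha)$, with $\gamma:[0,T]\to\R^d$ absolutely continuous and $\alpha:[0,T]\to U$ Borel, such that $\gamma'=f(t,\gamma,\alpha)$ a.e. We set
\begin{equation}\label{eq:c}
\A(\gamma,\alpha):=\int_0^TL(t,\gamma(t),\alpha(t))\dd t,\qquad
c(x,y):=\inf\{\A(\gamma,\alpha):\gamma(0)=x,\ \gamma(T)=y\},
\end{equation}
where the infimum is over processes and $\inf\emptyset=+\infty$. For $\mu,\nu\in\PP(\R^d)$ the \emph{static} problem is
$$
\CC(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\dd\pi .
$$
Let $\cadm(\mu,\nu)$ be the set of pairs $(\rho,u)$ in which $\rho:[0,T]\to\PP(\R^d)$ is narrowly continuous, $\rho_0=\mu$, $\rho_T=\nu$, the feedback $u:[0,T]\times\R^d\to U$ is Borel, and $v(t,x):=f(t,x,u(t,x))$ satisfies
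\begin{equation}\label{eq:CE}
\int_0^T\!\!\int\frac{|v(t,x)|}{1+|x|}\dd\rho_t\dd t<\infty,\qquad
\partial_t\rho+\operatorname{div}(\rho v)=0\ \text{ in distributions on }(0,T)\times\R^d .
\end{equation}
The \emph{dynamic} problem is
$$
\D(\mu,\nu):=\inf_{(\rho,u)\in\cadm(\mu,\nu)}\int_0^T\!\!\int L(t,x,u(t,x))\dd\rho_t(x)\dd t .
$$

\begin{assumption}\label{asmp}
We have $f(t,x,u)=M(t)x+g(t,u)$ with $M\in L^1(0,T;\R^{d\times d})$ and $g$ Borel. Moreover:
\begin{enumerate}
\item[(A1)] There are $K>0$ and an integrable $a:[0,T]\to[0,\infty)$ with $|g(t,u)|\le a(t)+KL(t,x,u)$ for all $(t,x,u)$.
\item[(A2)] Each function $L(t,\cdot,u)$ is either identically $+\infty$ or finite and continuous. For every $R>0$ there are $K_R>0$ and an integrable $a_R:[0,T]\to[0,\infty)$ with $L(t,x,u)\le a_R(t)+K_RL(t,x',u)$ whenever $|x|,|x'|\le R$.
\end{enumerate}
\end{assumption}

Condition (A1) makes the controlled flux integrable when the cost is finite. Condition (A2) is automatic if $L$ does not depend on $x$. Our main result is the following.

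\begin{theorem}\label{thm:main}
Let Assumption \ref{asmp} hold and let $\mu,\nu\in\PP(\R^d)$.
\begin{enumerate}[(i)]
\item $\CC(\mu,\nu)=\D(\mu,\nu)$ in $[0,+\infty]$.
\item Suppose that this value is finite and that $L=L(t,u)$. Then the dynamic problem has a minimiser if and only if the static problem has a minimiser $\pi$ such that the infimum in \eqref{eq:c} is attained for $\pi$-a.e.\ $(x,y)$.
\item In the situation of (ii), suppose that for every $t$ the map $g(t,\cdot)$ is continuous and $L(t,\cdot)$ has compact sublevel sets. Suppose also that (A1) holds for every $K>0$, with $a$ depending on $K$. Then both problems have minimisers.
\end{enumerate}
\end{theorem}

The case $g=N(t)u$, $L=|u|^p$ contains \cite[Theorem 1.2]{EJM25}; see Remark \ref{rem:source}. For bounded $N$, all three parts also apply to $L=(1-|u|^2)^2$, to $L=\one_{\{u\ne0\}}$ on a compact control set, and to any cost $L(u)$ on a finite control set. The choice $L=0$ gives a bang-bang theorem for measures.

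\begin{corollary}\label{cor:bang}
Let $f=M(t)x+N(t)u$ with $M,N$ integrable, and let $U_0\subset\R^{d'}$ be non-empty, compact and convex. For $\mu,\nu\in\PP(\R^d)$ the following are equivalent:
\begin{enumerate}[(a)]
\item some $\pi\in\Pi(\mu,\nu)$ is concentrated on pairs that can be joined by a $U_0$-valued control;
\item some $(\rho,u)\in\cadm(\mu,\nu)$ has $u$ with values in $U_0$;
\item some $(\rho,u)\in\cadm(\mu,\nu)$ has $u$ with values in the extreme points of $U_0$.
\end{enumerate}
\end{corollary}

Linearity in the state cannot be dropped from Theorem \ref{thm:main}.

\begin{theorem}\label{thm:counter}
There are $C^\infty$ functions $F,h$, bounded together with each of their derivatives, and compactly supported $\mu,\nu\in\PP(\R^3)$ with the following property. For $T=1$, $U=\R$, $L(u)=(1-u^2)^2$ and the control-affine system
\begin{equation}\label{eq:system}
x'=\alpha,\qquad y'=F(t,x,y),\qquad z'=h(t,x),
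\end{equation}
we have
$$
\CC(\mu,\nu)=0,\qquad \tfrac1{128}\le\D(\mu,\nu)\le1 .
$$
The static value is attained by processes with the constant controls $\pm1$.
\end{theorem}

\subsection*{Earlier work related to the main results}

For Tonelli Lagrangians the equivalence goes back to \cite{BB07}. For control systems, the closest results known to us are these.
\begin{itemize}
\item Controllable linear systems are treated in \cite{CGP17} with quadratic cost, and in \cite{EJM25} with cost $|u|^p$.
\item Elamvazhuthi \cite[Theorem 3.10]{Ela25}, extending \cite{ELLO23}, proves $\CC=\D$ for autonomous $C^1$ control-affine systems of linear growth, without assuming global controllability. There $U$ is closed and convex, and $L$ is continuous, coercive and convex in $u$. Once time is appended to the state, the example of Theorem \ref{thm:counter} satisfies all of these hypotheses except the convexity of $L$. So one may give up linearity, as in \cite{Ela25}, or convexity, as here, but not both.
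\item Wu and Rantzer \cite[Theorem 1]{WR26} identify the feedback problem with a problem on relaxed trajectories, for time-dependent control-affine systems with variable mass. They assume that $U$ is compact and convex and that $L$ is convex in $u$, and they remark that a relaxation gap may occur otherwise. The gap in Theorem \ref{thm:counter} occurs already between feedbacks and ordinary trajectories.
\item In \cite{CLOS22} the terminal measure is free, and the Eulerian equivalence uses relaxed controls or convexity. The relaxation theorem \cite[Theorem 4.6]{BF23} allows nonconvex sets of velocity fields, but it is an approximation result and does not fix the terminal measure.
\end{itemize}
For Dirac marginals, Theorem \ref{thm:main}(iii) and Corollary \ref{cor:bang} reduce to classical consequences of Lyapunov's convexity theorem; see \cite{Neu63,Aum65}.

\subsection*{The approach and its new ingredients}

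A transport plan produces a \emph{relaxed} solution of the continuity equation, in which the control at $(t,x)$ is random. Lyapunov's theorem, applied along each trajectory, does not remove this randomness, because particles with different controls may still meet. We instead make the controls of all particles oscillate \emph{in phase}, and add to each a small correction that restores its end point and, if $L=L(t,u)$, its cost. Since the phase is common, the oscillation survives averaging over the particles at a given position. It therefore lowers the conditional variance of the control by a definite amount, and Baire's theorem yields solutions of variance zero.

The use of Baire category for differential inclusions is due to Cellina \cite{Cel80}; see \cite{MN18} for a proof of Lyapunov's theorem in this spirit. Perturbations with a quadratic gain are familiar from convex integration \cite{DS09}. The proof of Theorem \ref{thm:counter} adapts to smooth ODEs an idea that Kun \cite{Kun21} used for measurable matchings: one adjoins infinitely many coordinates which act as potentials and make a fractional flow rigid.

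\subsection*{Organisation of the paper}

Section \ref{sec:cost} concerns the cost function and the inequality $\CC\le\D$. Section \ref{sec:pure} proves the purification principle, from which Section \ref{sec:BB} deduces Theorem \ref{thm:main} and Corollary \ref{cor:bang}. Theorem \ref{thm:counter} is proved in Section \ref{sec:counter}. Two measurability arguments are deferred to the Appendix.

\section{The driving ODEs and the cost function}\label{sec:cost}

Let $\X:=C([0,T];\R^d)$ and $e_t(\gamma):=\gamma(t)$. Let $\mathcal U$ be the Polish space of Borel maps $[0,T]\to U$, modulo equality a.e., with convergence in measure. The first three statements of this section hold for arbitrary Borel $f$ and $L$. The following one is proved in the Appendix.

\begin{lemma}\label{lem:select}
The processes form a Borel subset of $\X\times\mathcal U$, and $c$ is universally measurable. If $\pi\in\PP(\R^{2d})$, $\int c\dd\pi<\infty$ and $\varepsilon>0$, there is a Borel probability measure $P$ on processes under which $(\gamma(0),\gamma(T))$ has law $\pi$ and
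$$
\int\A\dd P\le\int c\dd\pi+\varepsilon .
$$
One may take $\varepsilon=0$ if the infimum in \eqref{eq:c} is attained $\pi$-a.e.
\end{lemma}

We use the superposition principle in the form given in \cite[Theorem 3.4]{AC14}.

\begin{theorem}\label{thm:super}
Let $\rho:[0,T]\to\PP(\R^d)$ be narrowly continuous and let $v$ be a Borel field satisfying \eqref{eq:CE}. Then there is $\eta\in\PP(\X)$, concentrated on absolutely continuous solutions of $\gamma'=v(t,\gamma)$, with $(e_t)_\sharp\eta=\rho_t$ for every $t$.
\end{theorem}

Conversely, by the chain rule and Fubini's theorem, the marginals of a measure on integral curves of $v$ solve the continuity equation whenever the integral in \eqref{eq:CE} is finite. The next argument is standard; compare \cite{EJM25,Ela25}.

\begin{lemma}\label{lem:easy}
$\CC(\mu,\nu)\le\D(\mu,\nu)$.
\end{lemma}

\begin{proof}
Given $(\rho,u)\in\cadm(\mu,\nu)$, take $\eta$ from Theorem \ref{thm:super} and put $\pi:=(e_0,e_T)_\sharp\eta\in\Pi(\mu,\nu)$. For $\eta$-a.e.\ $\gamma$ the pair $(\gamma,u(\cdot,\gamma))$ is a process. Hence
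\begin{equation}\label{eq:easy}
\int c\dd\pi\le\int\A(\gamma,u(\cdot,\gamma))\dd\eta(\gamma)=\int_0^T\!\!\int L(t,x,u(t,x))\dd\rho_t\dd t ,
\end{equation}
and we take the infimum over $(\rho,u)$.
\end{proof}

Under Assumption \ref{asmp} the drift can be removed by the usual change of variables.

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem \ref{thm:main} for $M=0$.
\end{lemma}

\begin{proof}
Let $\Psi'=M\Psi$ with $\Psi(0)=\mathrm{Id}$. Both $\Psi$ and $\Psi^{-1}$ are absolutely continuous and bounded. Hence
$$
\tilde g(t,u):=\Psi(t)^{-1}g(t,u),\qquad \tilde L(t,x,u):=L(t,\Psi(t)x,u)
$$
inherit each hypothesis of the theorem. The map $\gamma\mapsto\Psi^{-1}\gamma$ gives an action-preserving bijection onto the processes of $\gamma'=\tilde g(t,\alpha)$, so $\tilde c(x,y)=c(x,\Psi(T)y)$.

Since $M\in L^1$, the integrability condition in \eqref{eq:CE} is equivalent to the same condition for $g(t,u(t,x))$. By Theorem \ref{thm:super} and its converse,
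$$
\tilde\rho_t:=(\Psi(t)^{-1})_\sharp\rho_t,\qquad\tilde u(t,x):=u(t,\Psi(t)x)
$$
therefore defines a cost-preserving bijection between admissible pairs. In both problems $\nu$ is replaced by $(\Psi(T)^{-1})_\sharp\nu$.
\end{proof}

\section{The continuity equation and a purification principle}\label{sec:pure}

In this section Assumption \ref{asmp} holds with $M=0$.

\subsection{Relaxed solutions}

Put
$$
Z:=\{(t,u):L(t,0,u)<\infty\},\qquad\Omega:=\{(t,x,u):(t,u)\in Z,\ x\in\R^d\}.
$$
By (A2), $\Omega=\{L<\infty\}$. A change of topology lets us treat the data as continuous; the proof is in the Appendix.

\begin{lemma}\label{lem:topology}
There is a Polish topology on $Z$, finer than the original one and with the same Borel sets, for which $g$ and $L$ are continuous on $\Omega\cong Z\times\R^d$.
\end{lemma}

We equip $\Omega$ with this product topology. Let $W:=1+|g|+L$, and let $C_W$ be the space of continuous $H:\Omega\to\R$ with $H/W$ bounded. A \emph{relaxed solution} is a non-negative Borel measure $m$ on $\Omega$ such that $\int W\dd m<\infty$, the $t$-marginal of $m$ is Lebesgue measure on $[0,T]$, and
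\begin{equation}\label{eq:relaxed}
\int(\partial_t\varphi+g\cdot\nabla\varphi)\dd m=\int\varphi(T,\cdot)\dd\nu-\int\varphi(0,\cdot)\dd\mu
\qquad\text{for all }\varphi\in C_c^1([0,T]\times\R^d).
\end{equation}
The set $\RR(\mu,\nu)$ of relaxed solutions carries the weak topology induced by $C_W$. All the constraints are tested against elements of $C_W$. Thus $m\mapsto Wm$ identifies $\RR(\mu,\nu)$ with a narrowly closed set of finite non-negative measures on the Polish space $\Omega$. In particular $\RR(\mu,\nu)$ is Polish. The cost $J(m):=\int L\dd m$ is continuous on it.

Every $m\in\RR(\mu,\nu)$ disintegrates as
\begin{equation}\label{eq:disint}
\mathrm dm=\mathrm d\kappa_{t,x}(u)\dd\rho_t(x)\dd t
\end{equation}
with Borel families of probability measures $\kappa_{t,x}$ and $\rho_t$. Put $v(t,x):=\int g(t,u)\dd\kappa_{t,x}(u)$ where this converges absolutely, and $v:=0$ elsewhere. Then $\iint|v|\dd\rho_t\dd t<\infty$ and $(\rho,v)$ satisfies \eqref{eq:CE}. Such a solution has a narrowly continuous representative \cite[Lemma 8.1.2]{AGS08}, which we always use, and \eqref{eq:relaxed} then gives $\rho_0=\mu$ and $\rho_T=\nu$.

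We call $m$ \emph{pure} if $\kappa_{t,x}$ is a Dirac mass for $\rho_t\dd t$-a.e.\ $(t,x)$. In that case $\kappa_{t,x}=\delta_{u(t,x)}$ a.e.\ for a Borel map $u$, and $(\rho,u)\in\cadm(\mu,\nu)$ has cost $J(m)$.

To measure the failure of purity, let $\phi\in C(U;[0,1])$ and define
\begin{equation}\label{eq:V}
V_\phi(m):=\inf_{\zeta\in C_b([0,T]\times\R^d)}\int(\phi(u)-\zeta(t,x))^2\dd m .
\end{equation}
As an infimum of continuous functions, $V_\phi$ is upper semicontinuous. Since $C_b$ is dense in $L^2(\rho_t\dd t)$,
\begin{equation}\label{eq:sigma}
V_\phi(m)=\int\sigma^2\dd m,\qquad\text{where}\quad\sigma(t,x,u):=\phi(u)-\int\phi\dd\kappa_{t,x}.
\end{equation}
Note that $|\sigma|\le1$ and $\int\sigma(t,x,\cdot)\dd\kappa_{t,x}=0$.

\subsection{Oscillations with a common phase}

Set $\ell:=L$ if $L$ does not depend on $x$, and $\ell:=0$ otherwise. In both cases $\ell=\ell(t,u)$ belongs to $C_W$.

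\begin{lemma}\label{lem:perturb}
Let $m\in\RR(\mu,\nu)$ and $\phi\in C(U;[0,1])$. There are $m_n\in\RR(\mu,\nu)$ with $m_n\to m$, $\int\ell\dd m_n=\int\ell\dd m$ and
$$
\limsup_{n\to\infty}V_\phi(m_n)\le V_\phi(m)-\frac{V_\phi(m)^2}{8T}.
$$
\end{lemma}

\begin{proof}
Let $\kappa,\rho,v,\sigma$ be as above, and let $\eta$ represent $(\rho,v)$ as in Theorem \ref{thm:super}. For $\gamma\in\X$ define a measure $m^\gamma$ by
$$
\int H\dd m^\gamma:=\int_0^T\!\!\int_UH(t,\gamma(t),u)\dd\kappa_{t,\gamma(t)}(u)\dd t .
$$
Then $m=\int m^\gamma\dd\eta$. After discarding an $\eta$-null Borel set, we may assume that every $\gamma$ is an integral curve of $v$, that $m^\gamma$ is concentrated on $\Omega$, and that $\int W\dd m^\gamma<\infty$. In Steps 1 and 2 we fix such a curve and abbreviate $\kappa_t:=\kappa_{t,\gamma(t)}$ and $\sigma_t(u):=\sigma(t,\gamma(t),u)$.

\smallskip
\emph{Step 1: perturbing one trajectory.} The function
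$$
w(t)=(w^g(t),w^\ell(t)):=\int_U\big(g(t,u),\ell(t,u)\big)\,\sigma_t(u)\dd\kappa_t(u)\in\R^d\times\R
$$
is integrable. We set it equal to zero where the integral does not converge absolutely. Define
$$
Q:=\int_0^T\frac{w\,w^\top}{1+|w|}\dd t,\qquad b_n:=\int_0^T\sin(nt)\,w(t)\dd t .
$$
The matrix $Q$ is symmetric. If $Q\xi=0$, then $\xi\cdot w=0$ a.e., and so $\xi\cdot b_n=0$. Hence $b_n$ lies in the range of $Q$. With $Q^+$ the Moore--Penrose inverse, $\lambda_n:=Q^+b_n$ therefore solves $Q\lambda_n=b_n$. By the Riemann--Lebesgue lemma $\lambda_n\to0$. Consequently
$$
\theta_n(t):=\frac12\left(\sin(nt)-\frac{w(t)\cdot\lambda_n}{1+|w(t)|}\right)
$$
satisfies
\begin{equation}\label{eq:theta}
\int_0^T\theta_nw\dd t=0,\qquad\sup_t\left|\theta_n(t)-\tfrac12\sin(nt)\right|\to0 .
\end{equation}

Consider the indices with $|\lambda_n|\le1$. For these $|\theta_n|\le1$, so $(1+\theta_n(t)\sigma_t)\kappa_t$ is a probability measure. Define
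$$
\gamma_n(t):=\gamma(t)+\int_0^t\theta_nw^g\dd s,\qquad
\int H\dd m_n^\gamma:=\int_0^T\!\!\int_UH(t,\gamma_n(t),u)\,(1+\theta_n(t)\sigma_t(u))\dd\kappa_t(u)\dd t .
$$
Then $\gamma_n'(t)=\int g\,(1+\theta_n\sigma_t)\dd\kappa_t$ a.e., and by \eqref{eq:theta} the curves $\gamma_n$ and $\gamma$ have the same end points. By the chain rule, $m_n^\gamma$ satisfies \eqref{eq:relaxed} with marginals $\delta_{\gamma(0)}$ and $\delta_{\gamma(T)}$, as does $m^\gamma$. It is concentrated on $\Omega$, its $t$-marginal is Lebesgue measure, and \eqref{eq:theta} gives $\int\ell\dd m_n^\gamma=\int\ell\dd m^\gamma$.

\smallskip
\emph{Step 2: two limits.} The differences $\gamma_n-\gamma$ are bounded by $\|w\|_{L^1}$. They tend to zero pointwise, by \eqref{eq:theta} and the Riemann--Lebesgue lemma. With $R:=1+\|\gamma\|_\infty+\|w\|_{L^1}$, condition (A2) gives
$$
W(t,\gamma_n(t),u)\le a_R(t)+(1+K_R)\,W(t,\gamma(t),u).
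$$
Thus $\int W\dd m_n^\gamma<\infty$, and for $H\in C_W$ dominated convergence yields
$$
\int_0^T\!\!\int_U|H(t,\gamma_n(t),u)-H(t,\gamma(t),u)|\dd\kappa_t\dd t\to0 .
$$
The functions $H_0(t):=\int H(t,\gamma(t),\cdot)\dd\kappa_t$ and $H_1(t):=\int H(t,\gamma(t),\cdot)\,\sigma_t\dd\kappa_t$ are integrable. Using \eqref{eq:theta} and the Riemann--Lebesgue lemma again, we obtain
\begin{align}
\int H\dd m_n^\gamma&=\int_0^T\big(H_0+\tfrac12\sin(nt)H_1\big)\dd t+o(1)\longrightarrow\int H\dd m^\gamma,\label{eq:lim1}\\
\int\sin(nt)H\dd m_n^\gamma&=\int_0^T\big(\sin(nt)H_0+\tfrac12\sin^2(nt)H_1\big)\dd t+o(1)\longrightarrow\frac14\int H\sigma\dd m^\gamma.\label{eq:lim2}
\end{align}

\smallskip
\emph{Step 3: superposing.} Set $\hat m_n^\gamma:=m_n^\gamma$ if $|\lambda_n|\le1$ and $\int W\dd m_n^\gamma\le1+\int W\dd m^\gamma$. Otherwise set $\hat m_n^\gamma:=m^\gamma$. By \eqref{eq:lim1} with $H=W$, for each $\gamma$ the first case occurs for all large $n$.

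All these objects depend on $\gamma$ in a Borel way. This follows from Fubini's theorem and the formula $Q^+=\lim_{j\to\infty}(Q^2+j^{-1}\mathrm{Id})^{-1}Q$. By Step 1,
$$
m_n:=\int\hat m_n^\gamma\dd\eta(\gamma)
$$
belongs to $\RR(\mu,\nu)$ and satisfies $\int\ell\dd m_n=\int\ell\dd m$. Since $\gamma\mapsto1+\int W\dd m^\gamma$ is $\eta$-integrable, we may integrate \eqref{eq:lim1} and \eqref{eq:lim2} by dominated convergence. This gives
\begin{equation}\label{eq:lim3}
m_n\to m,\qquad\int\sin(nt)H\dd m_n\to\frac14\int H\sigma\dd m\quad\text{for all }H\in C_W .
\end{equation}

\smallskip
\emph{Step 4: the variance drops.} Fix $\zeta\in C_b([0,T]\times\R^d)$ and $s\in\R$. Using $\zeta+s\sin(nt)$ as a competitor in \eqref{eq:V}, we get
$$
V_\phi(m_n)\le\int(\phi-\zeta)^2\dd m_n-2s\int\sin(nt)(\phi-\zeta)\dd m_n+s^2\int_0^T\sin^2(nt)\dd t .
$$
Since $\sigma$ has conditional mean zero, $\int(\phi-\zeta)\sigma\dd m=\int\sigma^2\dd m=V_\phi(m)$. By \eqref{eq:lim3},
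$$
\limsup_{n\to\infty}V_\phi(m_n)\le\int(\phi-\zeta)^2\dd m-\frac s2V_\phi(m)+\frac{s^2T}2 .
$$
Choose $s=V_\phi(m)/(2T)$ and take the infimum over $\zeta$.
\end{proof}

\begin{theorem}[Purification]\label{thm:pure}
For every $r\ge0$, the pure solutions form a dense $G_\delta$ subset of
$$
\RR_r:=\left\{m\in\RR(\mu,\nu):\int\ell\dd m=r\right\}.
$$
\end{theorem}

\begin{proof}
The set $\RR_r$ is closed in $\RR(\mu,\nu)$, hence Polish. Fix $\phi\in C(U;[0,1])$ and a non-empty open set $O\subset\RR_r$, and put $V_*:=\inf_OV_\phi$. For $m\in O$ the sequence of Lemma \ref{lem:perturb} eventually lies in $O$, so
$$
V_*\le V_\phi(m)-\frac{V_\phi(m)^2}{8T}\le V_\phi(m)-\frac{V_*^2}{8T}.
$$
Taking the infimum over $m\in O$ gives $V_*=0$. Thus each open set $\{V_\phi<1/i\}$, $i\ge1$, is dense in $\RR_r$.

Let $(u_j)$ be dense in $U$ and put $\phi_j:=\min\{1,\operatorname{dist}(\cdot,u_j)\}$. By Baire's theorem, $\bigcap_j\{V_{\phi_j}=0\}$ is a dense $G_\delta$. By \eqref{eq:sigma}, $m$ lies in this set exactly when, for $\rho_t\dd t$-a.e.\ $(t,x)$, every $\phi_j$ is $\kappa_{t,x}$-a.e.\ constant. Since the $\phi_j$ separate points, this means that $m$ is pure.
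\end{proof}

\section{The Benamou--Brenier formula without convexity}\label{sec:BB}

We keep the assumptions of Section \ref{sec:pure}. For the existence of minimisers we need the compactness theorem for Young measures \cite{Bal84}.

\begin{theorem}\label{thm:young}
Let $L:[0,T]\times U\to[0,+\infty]$ be Borel with compact sublevel sets in $u$, and let $\alpha_n\in\mathcal U$ satisfy $\sup_n\int_0^TL(t,\alpha_n)\dd t<\infty$. There are a subsequence and a Borel family $\kappa_t\in\PP(U)$ such that, along the subsequence,
$$
\int_0^T\!\!\int_UH(t,u)\dd\kappa_t(u)\dd t\le\liminf_n\int_0^TH(t,\alpha_n(t))\dd t
$$
for every Borel $H:[0,T]\times U\to(-\infty,+\infty]$ which is lower semicontinuous in $u$ and for which the negative parts of $H(\cdot,\alpha_n)$ are uniformly integrable.
\end{theorem}

\begin{lemma}\label{lem:closure}
Under the hypotheses on $g$ and $L$ in Theorem \ref{thm:main}(iii), $c$ is lower semicontinuous and the infimum in \eqref{eq:c} is attained whenever it is finite.
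\end{lemma}

\begin{proof}
Let $(\gamma_n,\alpha_n)$ be processes whose end points converge to $(x,y)$ and whose actions converge to $r<\infty$. Both claims follow if we find a process from $x$ to $y$ with action at most $r$.

For a Borel set $E\subset[0,T]$, condition (A1) gives
$$
\int_E|g(t,\alpha_n)|\dd t\le\int_Ea\dd t+K\A(\gamma_n,\alpha_n).
$$
Since $K$ can be taken arbitrarily small, the functions $g(\cdot,\alpha_n)$ are uniformly integrable. Apply Theorem \ref{thm:young} with $H=L$ and $H=\pm g_i$. It gives a family $\kappa_t$ with
$$
\iint L\dd\kappa_t\dd t\le r,\qquad\iint g\dd\kappa_t\dd t=y-x .
$$
Put $\gamma(t):=x+\int_0^t\int g\dd\kappa_s\dd s$. The measure $\mathrm d\kappa_t(u)\dd\delta_{\gamma(t)}\dd t$ belongs to $\RR(\delta_x,\delta_y)$ and has cost at most $r$. Here $\ell=L$, so Theorem \ref{thm:pure} provides an element of $\cadm(\delta_x,\delta_y)$ with the same cost. By the equality in \eqref{eq:easy}, this cost is an average of actions of processes from $x$ to $y$. At least one of them has action at most $r$.
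\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduce} we may assume $M=0$. Let $\pi\in\Pi(\mu,\nu)$ have finite cost, take $P$ from Lemma \ref{lem:select}, and define $m$ by
$$
\int H\dd m:=\iint_0^TH(t,\gamma(t),\alpha(t))\dd t\dd P(\gamma,\alpha).
$$
Then
\begin{equation}\label{eq:lift}
J(m)\le\int c\dd\pi+\varepsilon .
\end{equation}
In particular $m$ is concentrated on $\Omega$, and $\int W\dd m<\infty$ by (A1). The chain rule gives \eqref{eq:relaxed}. So $m\in\RR(\mu,\nu)$.

(i) By Theorem \ref{thm:pure} and the continuity of $J$, there is a pure solution of cost less than $J(m)+\varepsilon$. Hence $\D(\mu,\nu)\le\int c\dd\pi+2\varepsilon$. This proves $\D\le\CC$, and Lemma \ref{lem:easy} gives the reverse inequality.

(ii) If $\pi$ is as in the statement, we may take $\varepsilon=0$ in \eqref{eq:lift}. Since $\ell=L$, Theorem \ref{thm:pure} gives a pure solution of cost exactly $J(m)\le\CC(\mu,\nu)$. By (i) it is a dynamic minimiser.

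Conversely, let $(\rho,u)$ be a dynamic minimiser. By (i), the right-hand side of \eqref{eq:easy} equals $\CC(\mu,\nu)<\infty$. So the plan in \eqref{eq:easy} is optimal, and $\A(\gamma,u(\cdot,\gamma))=c(\gamma(0),\gamma(T))$ for $\eta$-a.e.\ $\gamma$.

(iii) A non-negative lower semicontinuous cost admits an optimal plan \cite[Theorem 4.1]{Vil09}. The claim now follows from Lemma \ref{lem:closure} and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bang}]
The set $E$ of extreme points of $U_0$ is a $G_\delta$, hence Polish. Take $L=0$. Assumption \ref{asmp} holds both for $U=U_0$ and for $U=E$, with $a=\|N\|\max_{U_0}|u|$. By the classical bang-bang theorem, the same pairs of points can be joined by $U_0$-valued and by $E$-valued controls (see \cite{Aum65}). The two choices of $U$ thus give the same $\{0,+\infty\}$-valued function $c$. By Theorem \ref{thm:main}(i), each of (a)--(c) is equivalent to $\CC(\mu,\nu)=0$.
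\end{proof}

\begin{remark}\label{rem:source}
Let $U=\R^{d'}$, $g=N(t)u$ and $L=|u|^p$, with $p>1$, $M\in L^1$ and $N\in L^{p/(p-1)}$. By Young's inequality, (A1) holds for every $K>0$. If the system is controllable, linearity gives $c(x,y)\le C(|x|^p+|y|^p)$. Theorem \ref{thm:main}(iii) then applies to all $\mu,\nu$ with finite $p$-th moments.

In \cite{EJM25} admissible curves must also have $p$-th moments that are finite and integrable in time. This is automatic for pairs of finite cost, by Theorem \ref{thm:super} and the bound $\|\gamma\|_\infty\le C(|\gamma(0)|+\|\alpha\|_{L^p})$. So \cite[Theorem 1.2]{EJM25} is a special case of Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
Part (iii) does not extend to state-dependent Lagrangians, by Bolza's classical example. For $\gamma'=\alpha$ in $\R$, $L=(1-u^2)^2+x^2$ and $\mu=\nu=\delta_0$, the value is $0$ and there is no dynamic minimiser.
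\end{remark}

\section{Failure of the formula for a nonlinear system}\label{sec:counter}

In the example, two populations cross with velocities $x'=\pm1$. The coordinate $y$ stores infinitely many counters, each of which records whether a particle was in a given set at a given time. The marginals fix the mean increment of every counter, and this will force all admissible flows to agree on a set of times of positive measure. The counters start from random values, so that the two populations still overlap. The coordinate $z$ excludes trajectories for which a record would be ambiguous.

\subsection{The construction}

Let $R_n:=2^{n+1}$ for $n\ge1$, and put
$$
\KK:=\prod_{n\ge1}\{0,\dots,R_n\},\qquad\KK_0:=\prod_{n\ge1}\{0,\dots,R_n-1\}.
$$
A \emph{word} of length $r\ge0$ is an element $\omega$ of $\prod_{j=1}^r\{0,\dots,R_j\}$. We write $[\omega]\subset\KK$ for the corresponding cylinder.

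Fix a compact, perfect, nowhere dense set $S\subset[0,1]$ of Lebesgue measure $1/2$. Consider all triples formed by an open interval with rational end points that meets $S$, a rational number, and a word. List them as $(O_n,x_n,\omega^n)_{n\ge1}$, with repetitions if necessary, so that $\omega^n$ has length less than $n$. Each $O_n$ contains infinitely many components of $(0,1)\setminus S$. We can therefore choose pairwise disjoint intervals
$$
I_n=(t_n-\delta_n,t_n+\delta_n)\subset(O_n\cap(0,1))\setminus S,\qquad0<\delta_n\le2^{-n-4}.
$$
Summing bump functions with small coefficients, we obtain a smooth $h\ge0$, bounded together with each of its derivatives, such that
$$
\{h>0\}=\bigcup_nI_n\times(x_n-\delta_n,x_n+\delta_n).
$$
Let $\beta_n\in C_c^\infty(I_n)$ be non-negative with integral $1$. Let $\xi_n\in C^\infty(\R;[0,1])$ equal $0$ on $(-\infty,x_n-\delta_n]$ and $1$ on $[x_n+\delta_n,\infty)$.

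We shall choose $\varepsilon_0=1$ and $0<\varepsilon_n\le\varepsilon_{n-1}/(4R_n)$. Any such choice satisfies
\begin{equation}\label{eq:tail}
\sum_{j>r}\varepsilon_jR_j\le\varepsilon_r/2\qquad(r\ge0).
\end{equation}
Hence, as $\omega$ ranges over the words of length $r$, the intervals
$$
\Delta_\omega:=\sum_{j=1}^r\varepsilon_j\omega_j+[0,\varepsilon_r/2]
$$
are pairwise disjoint. Let $\chi_\omega\in C_c^\infty(\R;[0,1])$ equal $1$ on $\Delta_\omega$ and $0$ on the other intervals of this family. This function can be fixed as soon as $\varepsilon_0,\dots,\varepsilon_r$ are known. Since $\omega^n$ has length less than $n$, we may choose $\varepsilon_n$ recursively, so small that the $n$-th term of
$$
F(t,x,y):=\sum_{n\ge1}\varepsilon_n\,\beta_n(t)\,\xi_n(x)\,\chi_{\omega^n}(y)
$$
has $C^n$ norm at most $2^{-n}$. Then $F$ is smooth and bounded together with each of its derivatives.

By \eqref{eq:tail}, the map $\iota(k):=\sum_{n\ge1}\varepsilon_nk_n$ sends $[\omega]$ into $\Delta_\omega$. So $\iota$ is a homeomorphism of $\KK$ onto a subset of $[0,1/2]$, and $\chi_\omega\circ\iota=\one_{[\omega]}$.

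\begin{lemma}\label{lem:counters}
Let $x\in C([0,1])$ satisfy $h(t,x(t))=0$ for all $t$, and let $k\in\KK_0$. The solution of $y'=F(t,x(t),y)$ with $y(0)=\iota(k)$ is
\begin{equation}\label{eq:counters}
y(t)=\sum_{n\ge1}\varepsilon_nk_n(t),\qquad k_n(t):=k_n+s_n\int_0^t\beta_n ,
\end{equation}
where $s_n\in\{0,1\}$ depends only on $x(\cdot)$ and $k_1,\dots,k_{n-1}$. Moreover,
$$
s_n=\one_{\{x(t_n)>x_n\}}\,\chi_{\omega^n}(y(t_n)),
$$
and $k(t):=(k_n(t))_n$ belongs to $\KK$ for $t\in S\cup\{0,1\}$.
\end{lemma}

\begin{proof}
Let $r<n$ be the length of $\omega^n$. Define recursively $s_n:=1$ if $x(t_n)>x_n$ and $(k_1(t_n),\dots,k_r(t_n))=\omega^n$, and $s_n:=0$ otherwise. Then define $y$ by \eqref{eq:counters}. It is absolutely continuous, with $y'=\sum_n\varepsilon_ns_n\beta_n$ a.e. Each $k_j(t)$ lies in $[0,R_j]$ and is an integer for $t\notin I_j$.

On $I_n$ the functions $k_1(t),\dots,k_r(t)$ are constant and form a word $\omega$. By \eqref{eq:tail}, $y(t)\in\Delta_\omega$ there. Also $|x(t)-x_n|\ge\delta_n$ on $I_n$, so by continuity $x(t)$ stays on one side of $x_n$. Hence
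$$
\xi_n(x(t))\,\chi_{\omega^n}(y(t))=s_n\qquad\text{for }t\in I_n .
$$
At $t=t_n$ this is the stated formula for $s_n$. It also shows that $y$ solves the ODE, whose solution is unique because $F$ is Lipschitz.
\end{proof}

Let $B$ be the compact set of $b\in[-2,2]$ such that $h(t,b+t)=h(t,b-t)=0$ for all $t\in[0,1]$. The $n$-th rectangle of $\{h>0\}$ excludes two intervals of length $4\delta_n$. So $|[-2,2]\setminus B|\le8\sum_n\delta_n\le1/2$. Both $[-2,2]+t$ and $[-2,2]-t$ contain $[-1,1]$, and therefore
\begin{equation}\label{eq:overlap}
|(B+t)\cap(B-t)|\ge1\qquad\text{for }t\in[0,1].
\end{equation}

Choose $b$ uniformly in $B$ and, independently, $k\in\KK_0$ according to the product $\lambda_0$ of the uniform distributions. Let $\rho_t^\pm$ be the law at time $t$ of the solution of \eqref{eq:system} that starts from $(b,\iota(k),0)$ with control $\alpha\equiv\pm1$. Set
$$
\rho_t:=\tfrac12(\rho_t^++\rho_t^-),\qquad\mu:=\rho_0,\qquad\nu:=\rho_1 .
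$$
These measures are supported in $[-3,3]\times[0,1/2]\times\{0\}$. By the Radon--Nikodym theorem there is a Borel map $\bar u:[0,1]\times\R^3\to[-1,1]$ with
$$
\rho_t^\pm=(1\pm\bar u(t,\cdot))\rho_t\qquad\text{for a.e. }t .
$$
Since \eqref{eq:system} is affine in the control, averaging the continuity equations for $\rho^+$ and $\rho^-$ shows that $(\rho,\bar u)\in\cadm(\mu,\nu)$.

\subsection{Overlap and rigidity}

\begin{lemma}\label{lem:overlap}
For a.e.\ $t\in S$ we have $\int(1-\bar u^2)^2\dd\rho_t\ge1/64$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the restriction of $\lambda_0$ to $\{k:k_n\ge1\text{ for all }n\}$. Its mass is at least $1-\sum_nR_n^{-1}=1/2$. Fix $t\in S$, $b\in B$ and a sign. We claim that the law of $k(t)$ dominates $\lambda$.

Let $\omega$ be a word of length $r$ with $1\le\omega_j\le R_j-1$ for all $j$. Since $s_j$ depends only on $k_1,\dots,k_{j-1}$, the equations $k_j(t)=\omega_j$, $j\le r$, can be solved successively for $k_j\in\{0,\dots,R_j-1\}$. So the event $k(t)\in[\omega]$ has probability at least $\prod_{j\le r}R_j^{-1}\ge\lambda([\omega])$. All other cylinders are $\lambda$-null. Open subsets of $\KK$ are countable disjoint unions of cylinders, so the claim follows by outer regularity.

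As $|B|\le4$, both $\rho_t^+$ and $\rho_t^-$ therefore dominate
$$
\tfrac14\,\mathrm{Leb}|_{(B+t)\cap(B-t)}\otimes\iota_\sharp\lambda\otimes\delta_0 .
$$
By \eqref{eq:overlap} this measure has mass at least $1/8$. For a.e.\ $t$, the largest measure below both $\rho_t^+$ and $\rho_t^-$ is $(1-|\bar u|)\rho_t$. Hence $\int(1-|\bar u|)\dd\rho_t\ge1/8$ for a.e.\ $t\in S$. The result follows from $1-\bar u^2\ge1-|\bar u|$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $(\tilde\rho,\tilde u)\in\cadm(\mu,\nu)$. Then $\tilde\rho_t=\rho_t$ for every $t\in S$. For a.e.\ $t\in S$ we also have $\tilde u(t,\cdot)=\bar u(t,\cdot)$ $\rho_t$-a.e.
\end{lemma}

\begin{proof}
Represent $\tilde\rho$ by Theorem \ref{thm:super}. Along almost every trajectory, $z$ is non-decreasing and $z(0)=z(1)=0$. Hence $z\equiv0$ and, by continuity, $h(t,x(t))\equiv0$. Also $y(0)\in\iota(\KK_0)$. So Lemma \ref{lem:counters} applies. In particular, for $t\in S$ the measure $\tilde\rho_t$ is concentrated on $\R\times\iota(\KK)\times\{0\}$.

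Let $p_n$ be the $n$-th coordinate of $\iota^{-1}$. Integrating the identity $s_n=p_n(y(1))-p_n(y(0))$ over the trajectories gives
\begin{equation}\label{eq:record}
\int\one_{\{x>x_n\}}\chi_{\omega^n}(y)\dd\tilde\rho_{t_n}=\int p_n(y)\dd\nu-\int p_n(y)\dd\mu .
\end{equation}
These conclusions hold for $\rho$ as well, since $(\rho,\bar u)$ is admissible.

Fix $t\in S$ and a word $\omega$. Let $\tilde q_s$ and $q_s$ be the $x$-marginals of $\chi_\omega(y)\tilde\rho_s$ and $\chi_\omega(y)\rho_s$. Both are narrowly continuous in $s$, and $q_t$ has no atoms. Given a rational $a$, choose indices $n$ with $(x_n,\omega^n)=(a,\omega)$ and with $O_n$ shrinking to $t$. Along these indices $t_n\to t$, and $\tilde q_{t_n}((a,\infty))=q_{t_n}((a,\infty))$ by \eqref{eq:record}. The portmanteau theorem gives
$$
\tilde q_t((a,\infty))\le q_t((a,\infty))\le\tilde q_t([a,\infty)).
$$
This holds for every rational $a$, and the middle term is continuous in $a$. Hence $\tilde q_t=q_t$. As $\omega$ is arbitrary and $\chi_\omega\circ\iota=\one_{[\omega]}$, we conclude that $\tilde\rho_t=\rho_t$.

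Now let $\varphi\in C_c^1(\R^3)$. The function $t\mapsto\int\varphi\dd(\tilde\rho_t-\rho_t)$ is absolutely continuous and vanishes on $S$. So its derivative vanishes a.e.\ on $S$, that is,
$$
\int\partial_x\varphi\,(\tilde u-\bar u)\dd\rho_t=0\qquad\text{for a.e. }t\in S .
$$
Let $\varphi$ range over a countable $C^1$-dense family. We find that for a.e.\ $t\in S$ the finite signed measure $(\tilde u-\bar u)\rho_t$ has zero distributional derivative in $x$. It is thus invariant under translations in $x$. Having compact support, it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
The processes defining $\rho^\pm$ have zero action, so $\CC(\mu,\nu)=0$. The pair $(\rho,\bar u)$ has cost at most $1$. By Lemmas \ref{lem:overlap} and \ref{lem:rigid}, every admissible pair has cost at least $|S|/64=1/128$.
\end{proof}

\begin{remark}
The example rules out two other extensions of Theorem \ref{thm:main}. Write \eqref{eq:system} as $X'=f(t,X,\alpha)$.

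First, (A2) cannot be replaced by lower semicontinuity. Take the linear system $X'=v\in\R^3$, with Lagrangian $(1-v_1^2)^2$ if $v=f(t,X,v_1)$ and $+\infty$ otherwise. This Lagrangian is lower semicontinuous and satisfies (A1), and the values $\CC$ and $\D$ are those of Theorem \ref{thm:counter}.

Second, $M$ cannot be allowed to depend on the control. Consider the following system on $\R^5$, which is affine in the state $(X,q,r)$ and has control $(\alpha,Y)\in[-1,1]\times[-3,3]^3$:
$$
X'=f(t,Y,\alpha),\qquad q'=2f(t,Y,\alpha)\cdot X,\qquad r'=q-2Y\cdot X+|Y|^2 .
$$
Keep the cost $(1-\alpha^2)^2$, and push $\mu,\nu$ forward by $X\mapsto(X,|X|^2,0)$. Along processes between the two supports we have $q=|X|^2$ and $r'=|X-Y|^2$, which forces $r\equiv0$ and $Y=X$ a.e. So admissible pairs project onto elements of $\cadm(\mu,\nu)$ of the same cost, while the processes with $\alpha\equiv\pm1$ lift. Again $\CC=0$ and $\D\ge1/128$.
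\end{remark}

\appendix

\section{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lem:select}]
For bounded continuous $H$, the map $(\gamma,\alpha)\mapsto\int_0^TH(t,\gamma,\alpha)\dd t$ is continuous on $\X\times\mathcal U$. By the monotone class theorem it is Borel for every Borel $H\ge0$. In particular $\A$ is Borel. The set of processes is Borel too, since it is defined by the conditions
$$
\int_0^T|f(s,\gamma,\alpha)|\dd s<\infty,\qquad\gamma(t)=\gamma(0)+\int_0^tf(s,\gamma,\alpha)\dd s\quad\text{for rational }t\in[0,T].
$$
The set $\{c<r\}$ is the image of the processes with $\A<r$ under the continuous end-point map. It is therefore analytic, and so $c$ is universally measurable \cite[Theorem 21.10]{Kec95}.

Choose a Borel function $\hat c$ equal to $c$ $\pi$-a.e. Let $E$ be the Borel set of processes with
$$
\A(\gamma,\alpha)\le\hat c(\gamma(0),\gamma(T))+\varepsilon .
$$
Its image under the end-point map has full $\pi$-measure. This remains true for $\varepsilon=0$ if the infimum is attained $\pi$-a.e. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec95}, a Borel map between standard Borel spaces has a universally measurable right inverse on its image. Apply this to the end-point map on $E$, and let $P$ be the push-forward of $\pi$ under the right inverse.
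\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:topology}]
We use two facts from \cite[Theorems 13.1 and 13.11]{Kec95}. A Polish topology can be refined to a Polish topology with the same Borel sets in which a given Borel set is closed and open. It can be refined in the same way so that a given Borel map into a second countable space becomes continuous.

The first fact makes $Z$ Polish. Give $C(\R^d)$ the topology of locally uniform convergence, whose Borel $\sigma$-algebra is generated by the evaluations. By (A2),
$$
Z\ni(t,u)\longmapsto\big(g(t,u),L(t,\cdot,u)\big)\in\R^d\times C(\R^d)
$$
is well defined and Borel. The second fact makes it continuous. Since evaluation $C(\R^d)\times\R^d\to\R$ is jointly continuous, $L$ is continuous on $Z\times\R^d$.
\end{proof}

\end{document}
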